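# A Short Proof of Compactness for Online Local Volatility Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online calibration of Dupire's model rests on a theorem of Albani and Zubelli. It states that the map from families of local variance surfaces, lying between two positive constants, to families of call prices is well defined, continuous, compact and weakly closed in Bochner–Sobolev spaces. We prove this theorem in full from a Neumann series around the Black–Scholes operator, Rellich's theorem and dominated convergence. No parabolic regularity result is quoted. The same formulas give short proofs of the $O(\delta)$ rates for convex Tikhonov regularization, with an a priori parameter or with Morozov's principle. For the rates we assume either a $1$-coercive Bregman distance and an approximate source condition, or a $q$-coercive one with $1<q\le2$ and an exact source condition. Two examples show that the restrictions for $q>1$ cannot simply be dropped.

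**Keywords:** Dupire's Equation, Online Calibration, Compact Operators, Convex Regularization, Discrepancy Principle.

## 1 Introduction

In Dupire's model [7], the price of a European call solves a parabolic equation in maturity and strike. Its diffusion coefficient, the local variance, has to be recovered from quoted prices. Tikhonov regularization of this ill-posed problem was analyzed in [5, 6, 8] for a single price surface.

Albani and Zubelli [1] introduced an *online* version, in which the variance and price surfaces are indexed by the observed asset price. Their analysis is built on [1, Theorem 1], which gives the continuity and compactness of the resulting forward operator $\mathcal U$.

The proof in [1] quotes the corresponding theorem for one surface. It then passes to families by means of equicontinuity and weak neighborhoods defined by tensor products. The simplest proof we know for one surface is in [2, Propositions 2 and 3], where jumps are also allowed. It imports solvability and two a priori bounds from [8, Proposition A.1 and Corollary A.1]. It then splits the domain into a rectangle and a tail, and uses embeddings between fractional Sobolev spaces and into $L^\infty$.

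This note does two things.

First, it proves [1, Theorem 1] at full strength and from scratch. A single Neumann series gives the prices and both a priori bounds, for any measurable variance between two positive constants. Dominated convergence then replaces both the splitting of the domain and the equicontinuity argument.

Second, it derives the convergence results [1, Theorems 2–4] without a tangential cone condition. The limits for Morozov's principle are recovered in full. The rates are proved under the coercivity and source conditions (H) of Section 4, which require $q\le2$. This is less than the printed statement of [1, Theorem 2], but that statement is false in its full generality (Appendix A.2).

Several ingredients are known. Lemma 1 is a classical fact in one space dimension; see [12, Lemma 3.1] for a proof by an energy identity. Perturbing around a constant coefficient is the idea of Cordes and Campanato; compare also [13, Exercise 7.3.3]. The identity (5) for a difference of prices is the one used in [1, 2]. Deriving rates from a variational inequality follows [11], and [3, 4] for the discrepancy principles. Rates without a smallness condition on the source element were obtained for heat conduction in [9].

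Section 2 solves the direct problem, and Section 3 proves the main theorem. Sections 4 and 5, on which the main theorem does not depend, treat the a priori and a posteriori choices of the regularization parameter.

## 2 Preliminaries

Fix $T>0$, $b\in\mathbb R$ and $0<a_1\le a_2$. Let $D=(0,T)\times\mathbb R$, and let $P$ be the set of measurable functions $a:D\to[a_1,a_2]$. Write
$$\Lambda w=w_{yy}-w_y,\qquad L_aw=w_\tau-a\Lambda w-bw_y .$$
In log-moneyness $y$, and for unit asset price, Dupire's problem is
$$L_au=0,\qquad u(0,y)=\phi(y):=(1-e^y)^+,\qquad u(\tau,-\infty)=1,\quad u(\tau,+\infty)=0. \tag{1}$$
By linearity, the price for asset price $S_0$ is $S_0u$.

Let $W=W^{1,2}_2(D)$ be the space of functions $w$ with $w,w_\tau,w_y,w_{yy}\in L^2(D)$. Since $W\subset C([0,T];H^1(\mathbb R))$, its elements are bounded and continuous and vanish as $|y|\to\infty$. Let $W_0$ be the subspace where $w(0,\cdot)=0$.

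A solution of (1) means a bounded function that is of class $W^{1,2}_2$ on every rectangle $(0,T)\times(-R,R)$. Uniqueness is part of the setting of [1], and it serves only to identify the solution constructed below. For completeness, Appendix A.1 deduces it from Lemma 1.

**Lemma 1.** *For each $a\in P$, the operator $L_a:W_0\to L^2(D)$ is bijective, and $\|L_a^{-1}g\|_W\le C\|g\|_{L^2}$ with $C$ independent of $a$.*

*Proof.* On $L^2(D)$ we use the equivalent norm $|g|_*=\|e^{-a_2\tau}g\|_{L^2}$.

Consider first the constant coefficient $a_2$. After a Fourier transform in $y$, the problem $L_{a_2}w=g$, $w(0,\cdot)=0$ has the unique solution
$$\hat w(\tau,k)=\int_0^\tau e^{-(a_2k^2+i(a_2-b)k)(\tau-t)}\,\hat g(t,k)\,dt .$$
Thus $e^{-a_2\tau}|\hat w|$ is bounded by the convolution in time of $e^{-a_2t}|\hat g|$ with $e^{-a_2(1+k^2)t}\mathbf 1_{t>0}$. The latter function has integral $1/(a_2(1+k^2))$. Young's inequality and Plancherel's theorem give
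$$a_2\,|w-w_{yy}|_*\le|g|_* .$$
This controls $w$, $w_y$ and $w_{yy}$, and the equation then controls $w_\tau$. So $L_{a_2}:W_0\to L^2(D)$ is an isomorphism. Since $|k^2+ik|\le1+k^2$, we also have $|\Lambda L_{a_2}^{-1}g|_*\le|g|_*/a_2$.

For general $a\in P$, write
$$L_aL_{a_2}^{-1}=I+(a_2-a)\Lambda L_{a_2}^{-1}.$$
The last term has norm at most $1-a_1/a_2<1$. The Neumann series therefore inverts the right-hand side, and the inverse has norm at most $a_2/a_1$. ∎

For a constant $c>0$, the Black–Scholes kernel is
$$\Gamma_c(\tau,y)=(4\pi c\tau)^{-1/2}\exp\Big(-\frac{(y+(b-c)\tau)^2}{4c\tau}\Big).$$
It belongs to $L^2(D)$, because $\int\Gamma_c^2\,dy=(8\pi c\tau)^{-1/2}$. The convolution $u_c=\Gamma_c*\phi$ in $y$ solves (1) for $a\equiv c$. Since $\Lambda\phi$ is the Dirac mass at $0$, we have
$$\Lambda u_c=\Gamma_c. \tag{2}$$

**Lemma 2.** *For each $a\in P$, the solution of (1) is*
$$u(a)=u_{a_2}+L_a^{-1}\big((a-a_2)\Gamma_{a_2}\big). \tag{3}$$
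*With $G_a:=\Lambda u(a)$ and $C$ independent of $a$,*
$$\|u(a)-u_{a_2}\|_W+\|G_a\|_{L^2}\le C. \tag{4}$$
*Moreover, for all $a,\tilde a\in P$,*
$$u(\tilde a)-u(a)=L_{\tilde a}^{-1}\big((\tilde a-a)G_a\big). \tag{5}$$

*Proof.* By (2), $L_au_{a_2}=(a_2-a)\Gamma_{a_2}$. Hence (3) satisfies the equation, and adding an element of $W_0$ to $u_{a_2}$ does not change its initial or limiting values. Lemma 1 and (2) give (4). Finally, $u(\tilde a)-u(a)$ lies in $W_0$ and $L_{\tilde a}u(a)=(a-\tilde a)G_a$, which gives (5). ∎

## 3 The Forward Operator

Let the asset price be $S_{\min}+s$ with $s\in[0,S]$. Fix $\varepsilon>0$, $l>1/2$ and $a_0\in P$. As in [1], let $X=H^l(0,S;H^{1+\varepsilon}(D))$ be the Hilbert space of paths $\mathcal H:s\mapsto h(s)$ whose even extension has a Fourier series $\sum_k\hat h(k)e^{ik\pi s/S}$ with
$$\|\mathcal H\|_X^2=\sum_{k\in\mathbb Z}(1+|k|^l)^2\|\hat h(k)\|^2_{H^{1+\varepsilon}}<\infty .$$
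By the Cauchy–Schwarz inequality, this series converges absolutely and uniformly. So $h$ is continuous in $s$, and
$$\sup_s\|h(s)\|_{H^{1+\varepsilon}}\le C\|\mathcal H\|_X. \tag{6}$$

The admissible families $\mathcal A:s\mapsto a(s)$ form the set
$$\mathfrak Q=\{\mathcal A\in a_0+X:\ a(s)\in P\text{ for all }s\}.$$
A function bounded below by $a_1$ is not square integrable on $D$, so norms and weak limits of families always refer to $\mathcal A-a_0$. The set $\mathfrak Q$ is convex, and it is closed by (6). Hence it is weakly closed.

With $\mathcal W=L^2(0,S;W)$, the forward operator is
$$\mathcal U(\mathcal A)(s)=(S_{\min}+s)\big(u(a(s))-u(a_0)\big).$$

**Theorem 1.** *The operator $\mathcal U:\mathfrak Q\to\mathcal W$ is well defined. If $\mathcal A_n\in\mathfrak Q$ and $\mathcal A_n\rightharpoonup\mathcal A$, then $\mathcal A\in\mathfrak Q$ and $\mathcal U(\mathcal A_n)\to\mathcal U(\mathcal A)$ in norm. In particular, $\mathcal U$ is continuous, compact, sequentially weakly continuous and weakly (sequentially) closed.*

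*Proof.* We first claim that, for $a^n,a\in P$,
$$a^n-a\rightharpoonup0\ \text{ in }H^{1+\varepsilon}(D)\quad\Longrightarrow\quad\|u(a^n)-u(a)\|_W\to0. \tag{7}$$
By Rellich's theorem, $a^n\to a$ in $L^2_{\rm loc}$. So every subsequence has a further subsequence that converges almost everywhere. Along it, (5), Lemma 1 and dominated convergence give
$$\|u(a^n)-u(a)\|_W^2\le C\int_D|a^n-a|^2G_a^2\longrightarrow0,$$
with the majorant $a_2^2G_a^2$. This proves (7).

For $\mathcal A\in\mathfrak Q$, the path $s\mapsto\mathcal U(\mathcal A)(s)\in W$ is continuous by (7). By (4), it is bounded by a constant independent of $\mathcal A$. So $\mathcal U$ is well defined.

Now let $\mathcal A_n\rightharpoonup\mathcal A$. Then $\mathcal A\in\mathfrak Q$, because $\mathfrak Q$ is weakly closed. Evaluation at $s$ is linear and bounded by (6), so it preserves weak convergence. Hence (7) gives $\mathcal U(\mathcal A_n)(s)\to\mathcal U(\mathcal A)(s)$ in $W$ for every $s$. By the uniform bound, dominated convergence in $s$ gives convergence in $\mathcal W$.

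Continuity, weak continuity and weak closedness follow at once. Compactness follows because bounded sequences in $X$ have weakly convergent subsequences. ∎

**Remark 1.** Of the space $H^{1+\varepsilon}(D)$, the proof uses only that it is a Hilbert space embedded compactly in $L^2_{\rm loc}$. The theorem therefore holds with $H^\sigma(D)$ in its place, for any $\sigma>0$.

## 4 The Inverse Problem

The data are measured in $Y=L^2((0,S)\times D)$. We make the standing assumptions of [1]:

- The exact data have a unique preimage $\mathcal A^\dagger\in\mathfrak Q$, and the observed data satisfy $\|\mathcal U^\delta-\mathcal U(\mathcal A^\dagger)\|_Y\le\delta$.
- The penalty $f:\mathfrak Q\to[0,\infty]$ is convex and weakly lower semicontinuous, and has bounded sublevel sets.
- There is a prior $\mathcal A_0\in\mathfrak Q$ with $f(\mathcal A_0)=0$, and $f^\dagger:=f(\mathcal A^\dagger)$ is finite.

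Put $r(\mathcal A)=\|\mathcal U(\mathcal A)-\mathcal U^\delta\|_Y$. By Theorem 1, the functional $r^2+\alpha f$ has minimizers for each $\alpha>0$. Each minimizer $\mathcal A$ satisfies
$$r(\mathcal A)^2+\alpha f(\mathcal A)\le\delta^2+\alpha f^\dagger. \tag{8}$$
Theorem 1 also gives
$$\mathcal U(\mathcal A_n)\to\mathcal U(\mathcal A^\dagger)\text{ in }Y\quad\Longrightarrow\quad\liminf f(\mathcal A_n)\ge f^\dagger. \tag{9}$$
Indeed, a subsequence on which $f$ is bounded has weak cluster points, and each of them must be $\mathcal A^\dagger$.

For $\mathcal A\in\mathfrak Q$, write
$$\mathcal H=\mathcal A-\mathcal A^\dagger,\qquad w=\mathcal U(\mathcal A)-\mathcal U(\mathcal A^\dagger),\qquad \mathcal G(s)=(S_{\min}+s)G_{a^\dagger(s)},$$
and let $h(s)$ be the value of $\mathcal H$ at $s$. By (6) and Sobolev's embedding, $\|h\|_\infty\le C\|\mathcal H\|_X$. By (5), $L_aw=h\mathcal G$ for each $s$, so
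$$\|w\|_{\mathcal W}\le C\|\mathcal H\|_X. \tag{10}$$

Let $\mathcal L^{-1}:Y\to\mathcal W$ apply $L_{a^\dagger(s)}^{-1}$ for each $s$. Since $L_{a^\dagger}w=h\mathcal G+h\Lambda w$, we have
$$w=\mathcal U'\mathcal H+\mathcal L^{-1}(h\Lambda w),\qquad\text{where }\ \mathcal U'\mathcal H:=\mathcal L^{-1}(h\mathcal G). \tag{11}$$
By (10), the last term in the expansion of $w$ is $O(\|\mathcal H\|_X^2)$. So $\mathcal U':X\to Y$ is the derivative of $\mathcal U$ at $\mathcal A^\dagger$.

The next lemma takes the place of the tangential cone condition.

**Lemma 3.** *For each $\omega\in Y$ and $\eta>0$ there is a constant $C$ such that, for all $\mathcal A\in\mathfrak Q$,*
$$|\langle\omega,\mathcal U'\mathcal H\rangle|\le\eta\|\mathcal H\|_X^2+C(1+\|\mathcal H\|_X)\|w\|_Y .$$

*Proof.* Regard $\mathcal L^{-1}$ as an operator on $Y$, and set $p=(\mathcal L^{-1})^*\omega$. By (11),
$$\langle\omega,\mathcal U'\mathcal H\rangle=\langle\omega,w\rangle-\langle p,h\Lambda w\rangle. \tag{12}$$
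By (10), we can choose $\varphi\in C_c^\infty((0,S)\times D)$ so close to $p$ that $|\langle p-\varphi,h\Lambda w\rangle|\le\frac\eta2\|\mathcal H\|_X^2$ for all $\mathcal A$.

For the rest, integrate by parts once in $y$, and use $\|w_y\|_Y^2\le\|w\|_Y\|w_{yy}\|_Y$ together with (10):
$$|\langle\varphi h,\Lambda w\rangle|\le C\|\mathcal H\|_X\|w_y\|_Y\le C\|\mathcal H\|_X^{3/2}\|w\|_Y^{1/2}\le\tfrac\eta2\|\mathcal H\|_X^2+C\|\mathcal H\|_X\|w\|_Y .\qquad ∎$$

For $\xi\in\partial f(\mathcal A^\dagger)$, the Bregman distance is $D_\xi(\mathcal A)=f(\mathcal A)-f^\dagger-\langle\xi,\mathcal H\rangle$. We use the following hypothesis.

**(H)** For some $\zeta>0$, we have $D_\xi(\mathcal A)\ge\zeta\|\mathcal H\|_X^q$ on $\mathfrak Q$. Moreover, $\xi=(\mathcal U')^*\omega+\mathcal E$ with $\omega\in Y$. Either $q=1$ and $\|\mathcal E\|_X<\zeta$, or $1<q\le2$ and $\mathcal E=0$.

No smallness of $\omega$ is required.

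**Theorem 2 (Convergence Rates).** *Assume (H), and let $\alpha\approx\delta$ as $\delta\to0$. Then the minimizers $\mathcal A_\alpha^\delta$ satisfy $D_\xi(\mathcal A_\alpha^\delta)=O(\delta)$ and $r(\mathcal A_\alpha^\delta)=O(\delta)$.*

*Proof.* The set $\{f\le f^\dagger+1\}$ is bounded, so $\|\mathcal H\|_X^2\le C\|\mathcal H\|_X^q$ on it. Lemma 3 with small $\eta$ therefore gives a constant $\beta<1$ such that, on this set,
$$|\langle\xi,\mathcal H\rangle|\le\beta D_\xi(\mathcal A)+C\|w\|_Y .$$
By (8), a minimizer lies in this set if $\delta^2\le\alpha$ or if $r\ge\delta$. In either case, (8) and $\|w\|_Y\le r+\delta$ give
$$r^2+(1-\beta)\alpha D_\xi\le\delta^2+C\alpha(r+\delta).$$
Consequently,
$$r\le\delta+C\alpha,\qquad(1-\beta)D_\xi\le\delta^2/\alpha+C(r+\delta). \tag{13}$$
For $\alpha\approx\delta$, these are the stated rates. ∎

**Remark 2.** If noise and misfit are measured in $\mathcal W$ instead of $Y$, an exact source condition suffices, with no coercivity of $D_\xi$. Indeed, $\mathcal U'\mathcal H=\mathcal L^{-1}L_aw$ gives $\|\mathcal U'\mathcal H\|_{\mathcal W}\le C\|w\|_{\mathcal W}$, and the proof above runs with $\beta=0$.

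## 5 Morozov's Principle

Fix $1<\tau_1\le\tau_2$ and $0<\kappa\le1$. Suppose that $\alpha=\alpha(\delta,\mathcal U^\delta)$ is chosen so that a minimizer $\mathcal A$ for $\alpha$ and a minimizer $\mathcal A'$ for $\alpha/\kappa$ satisfy
$$r(\mathcal A)\le\tau_2\delta,\qquad r(\mathcal A')\ge\tau_1\delta. \tag{14}$$
This covers both rules of [1]. The relaxed principle is the case $\kappa=1$, $\mathcal A'=\mathcal A$. The sequential principle satisfies (14) with $\kappa<1$ and $\tau_1=\tau_2$.

**Theorem 3.** *Under (14), we have $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$.*

*Proof.* Applying (8) to $\mathcal A'$ gives
$$0<\kappa(\tau_1^2-1)\,\delta^2/\alpha\le f^\dagger-f(\mathcal A'). \tag{15}$$
In particular, $f^\dagger>0$.

For $0<t<1$, compare $\mathcal A$ with $(1-t)\mathcal A^\dagger+t\mathcal A_0$. By (10) and convexity,
$$f(\mathcal A)\le(\delta+Ct)^2/\alpha+(1-t)f^\dagger .$$
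By (14) and (9), $\liminf f(\mathcal A)\ge f^\dagger$. If $\alpha\ge\bar\alpha>0$ along some sequence $\delta\to0$, it follows that $f^\dagger\le C^2t/\bar\alpha$ for every $t\in(0,1)$. This is impossible, so $\alpha\to0$.

Now (8) shows that $r(\mathcal A')\to0$, so (9) applies to $\mathcal A'$. Then (15) gives $\delta^2/\alpha\to0$. ∎

**Theorem 4.** *Under (H) and (14), we have $\|\mathcal U(\mathcal A)-\mathcal U(\mathcal A^\dagger)\|_Y=O(\delta)$ and $D_\xi(\mathcal A)=O(\delta)$.*

*Proof.* The first estimate follows directly from (14). Since $r(\mathcal A')\ge\delta$, the first inequality of (13) applies to $\mathcal A'$. It gives $(\tau_1-1)\delta\le C\alpha/\kappa$, so $\delta^2/\alpha=O(\delta)$. For small $\delta$, the second inequality of (13) therefore applies to $\mathcal A$, and it gives the result. ∎

## 6 Conclusions

The compactness theorem for online calibration needs only one estimate, and that estimate comes from a Neumann series around the Black–Scholes operator. The difference formula that gives compactness also gives the convergence rates under (H). With $L^2$ data and an exact source condition, the rates hold for $q\le2$ and can fail for large $q$. We have not determined the threshold.

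## A Technical Results and Examples

### A.1 Uniqueness for Problem (1)

Let $z$ be the difference of two solutions. For $R\ge1$, let $\chi(y)=\chi_0(y/R)$, where $\chi_0\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. Then $v=\chi^2z$ lies in $W_0$.

Since $z$ is bounded and $L_az=0$, Lemma 1 gives
$$\|v\|_W\le C\big(R^{-1}\|\chi z_y\|_{L^2}+R^{-1/2}\big).$$
Integration by parts gives
$$\|\chi z_y\|_{L^2}^2=-\int_Dzv_{yy}+\tfrac12\int_D(\chi^2)''z^2\le C\big(R^{1/2}\|v\|_W+R^{-1}\big).$$
Hence $\|v\|_W^2\le C(R^{-3/2}\|v\|_W+R^{-1})$. Letting $R\to\infty$ shows that $z=0$. ∎

### A.2 The Restrictions in (H)

Theorem 2 of [1] is stated for every $q$, assuming only that $\xi$ lies in the closure of the range of $(\mathcal U')^*$. For $q>1$, its proof adds the assumption $\|\mathcal E\|=O(\delta^{1/q})$ while treating $\omega$ as fixed, which amounts to $\mathcal E=0$. We show that the statement fails without this addition, and that for large $q$ it can fail even with it.

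Both examples use a converse argument of a familiar kind; compare [10]. Take exact data and $\alpha=\delta$. Suppose that minimizers $\mathcal A_\alpha$ satisfy $r(\mathcal A_\alpha)\le M\alpha$ for all small $\alpha$, and let $V(\alpha)=\min(r^2/\alpha+f)$.

Testing with $\mathcal A_\alpha$ gives $V(\alpha/2)\le V(\alpha)+M^2\alpha$. Iterating and using (9), we obtain $f^\dagger\le V(\alpha)+2M^2\alpha$. Taking $\alpha=\|w\|_Y$ yields
$$f^\dagger-f(\mathcal A)\le(1+2M^2)\|w\|_Y\qquad\text{whenever }\|w\|_Y\text{ is small}. \tag{16}$$
So the rate fails whenever (16) fails for every $M$.

Let $a_1<c<a_2$ and $a_0\equiv a^\dagger\equiv c$. Then $\mathcal A^\dagger$ is an interior point of $\mathfrak Q$, and $\mathcal G=(S_{\min}+s)\Gamma_c$ is positive almost everywhere. Since $L_aw=h\mathcal G$, the preimage $\mathcal A^\dagger$ is unique. For the same reason, $\mathcal U'$ is injective.

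**Example 1 ($q=2$, approximate source condition).** The range of $(\mathcal U')^*$ is dense, because $\mathcal U'$ is injective. Translating a fixed bump $h$ to $y\to\infty$ shows that $\mathcal U'$ is not bounded below, so this range is not all of $X$.

Choose a small $\xi$ outside the range, and let $\mathcal A_0=\mathcal A^\dagger-\xi/2$ and $f(\mathcal A)=\|\mathcal A-\mathcal A_0\|_X^2$. Then $D_\xi=\|\mathcal H\|_X^2$. If (16) held, applying it to $\mathcal A^\dagger\pm t\mathcal H$ with $t\to0$ would give
$$|\langle\xi,\mathcal H\rangle|\le C\|\mathcal U'\mathcal H\|_Y\qquad\text{for all }\mathcal H\in X.$$
By the Hahn–Banach and Riesz theorems, $\xi$ would then lie in the range, a contradiction.

**Example 2 ($q=13$, $\varepsilon=1/4$, exact source condition).** Fix a nonzero $\psi\in C_c^\infty(D)$ and a small $\theta>0$. Set
$$p=-\theta\psi^2,\qquad\omega=L_c^*p,\qquad\xi=(\mathcal U')^*\omega,$$
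where $L_c^*$ is the formal adjoint. Then $p=(\mathcal L^{-1})^*\omega$. Let
$$f(\mathcal A)=\|\mathcal H\|_X^{13}+\langle\xi,\mathcal H\rangle+\text{const},$$
normalized to have minimum zero. For small $\theta$, the minimum is attained in $\mathfrak Q$. Here $D_\xi=\|\mathcal H\|_X^{13}$.

For large $k$, define the following functions, which do not depend on $s$:
$$v_k=k^{-7/2}\psi\cos ky,\qquad h_k=\frac{L_cv_k}{\Gamma_c+\Lambda v_k}.$$
Then $c+h_k\in P$ and $L_{c+h_k}(u_c+v_k)=0$. So for $\mathcal A_k=c+h_k$ we have $w=(S_{\min}+s)v_k$, and hence $\|w\|_Y=O(k^{-7/2})$.

The derivatives of $h_k$ of order $j\le2$ are $O(k^{j-3/2})$. By interpolation, $\|\mathcal A_k-\mathcal A^\dagger\|_X=O(k^{-1/4})$, so $D_\xi(\mathcal A_k)=O(k^{-13/4})$. Furthermore,
$$h_k\Lambda v_k=-c\,k^{-3}\,\psi^2\cos^2(ky)/\Gamma_c+O(k^{-4}).$$
Inserting this in (12) gives
$$f^\dagger-f(\mathcal A_k)=c_0k^{-3}+o(k^{-3})$$
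for some $c_0>0$. Since $\|w\|_Y=O(k^{-7/2})$, this violates (16).
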